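# Estimating density-dependent elliptic energies and effective conductivity when the density may vanish

Claude

*Autonomous unpublished manuscript*

**Abstract**

The effective conductivity of a periodic medium is an elliptic energy whose operator $-\operatorname{div}(f\nabla)$ and source $\operatorname{div}(fV)$ are built from one density $f$. If $f$ has Hölder smoothness $s$ and a fixed positive lower bound, such energies can be estimated from $n$ draws at the rate $n^{-\min(1/2,4s/(4s+d))}$. We remove the lower bound. We work on the flat torus of dimension $d\ge2$, with smooth fields $V$ and a Hölder ball of sufficiently large radius. Every energy with these sources is either linear in $f$ or obeys the following law. For $s>2$ its minimax root mean squared error is $n^{-\alpha}$ up to powers of $\log n$, where
$$\alpha=\frac{s}{s+2d-2}\,\min\Big\{\frac{s-2}{s+d},\ \frac{s}{3s+2d-2}\Big\}.$$
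At $s=2$ the error lies between two negative powers of $\log n$, and for $s<2$ it does not tend to zero. The law applies to every nonzero symmetric contrast of the effective tensor. The first factor of $\alpha$ is nonlocal: a thin conductor wound around the torus puts a large voltage across a barrier that the sample cannot resolve. A truncation theorem for correctors shows that, up to logarithms, no Hölder density amplifies the error more.

**Keywords.** Effective conductivity, degenerate elliptic equations, minimax rates, nonsmooth functionals, semialgebraic sets.
**MSC 2020.** Primary 62G05, 62G20. Secondary 62C20, 35B27, 35J70.

## 1 Introduction

A medium with pores or insulating layers has a conductivity that vanishes in places. When locations are sampled in proportion to conductivity, these places yield almost no data, yet they decide where current flows. This article finds the statistical price of allowing them.

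**The questions.** Schubr [14, Theorems 1, 2 and 6] proved that nondegenerate density-dependent elliptic energies on the torus have minimax rate $n^{-\min(1/2,4s/(4s+d))}$. This is the rate of smooth integral functionals [1, 2]. His class consists of Hölder densities with $f\ge m>0$, and his elliptic estimates and expansions depend on $m$. Setting $m=0$ raises three questions. (i) At which smoothness does uniformly consistent estimation become possible? (ii) What is the rate above it? (iii) Which energies are affected?

**Answers.** Theorems 1 and 2 answer all three for sources $\operatorname{div}(fV_i)$ on $\mathbb T^d$, $d\ge2$, when the Hölder radius is large enough. A condition on the circulations of the $V_i$ divides the energies into two classes. Those in the first class are linear in $f$. For those in the second, uniform consistency is possible exactly when $s\ge2$, and the rate for $s>2$ is $n^{-\alpha}$ up to logarithms. The second class contains every energy with these sources that is nondegenerate in the sense of [14].

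Since $\alpha<1/3$, no amount of smoothness restores the root-$n$ rate. For effective conductivity with $d=s=3$, the exponent falls from $1/2$ to $1/14$. We do not determine the logarithmic factors, and we do not treat other manifolds. The scalar sources of [14] are excluded because their energies can be infinite when $f$ vanishes (Section 9).

**Method.** Section 3 shows that restricting the corrector to size $\lambda^{1-d}$, up to logarithms, changes the energy by $O(\lambda^s)$. Sections 4 and 5 show that an energy with corrector bounded by $L$ is determined by the sample to within about $L^2n^{-\beta}$, where $\beta$ is the minimum in the formula for $\alpha$. Balancing the two errors gives the upper bound. Sections 6 and 7 build one family of circuits in which both errors occur.

**Relation to the literature.** The closest work is [14]. Chaubet and Divol [5] prove the same upper rate for a general class of regular functionals. They show it is sharp for eigenvalues of weighted Laplacians, again with a positive lower bound on the density. Han, Jiao, Weissman and Wu [8] remove that bound for entropy and obtain $(n\log n)^{-s/(s+d)}+n^{-1/2}$ over Lipschitz balls with $s\le2$. The difficulty of smoothness above two near zeros appears in [8, 11, 13]. We impose no flatness condition of the kind studied in [13].

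Several tools are borrowed. The pilot is a minimum distance estimator in the manner of Yatracos [18]. Moment-matching priors come from Lepski, Nemirovski and Spokoiny [10], and their reweighting by $1/x$ from Wu and Yang [17]. Lemma 4 combines Stampacchia's truncation [15] with the iteration by which Gromov and Milman [7] derive concentration from a Poincaré inequality. Lemma 5 rests on Lipschitz cell decompositions [9, 12]; related uniform Poincaré inequalities are in [16]. Our contributions are the truncation bound for degenerate Hölder coefficients, the resulting stability estimate for the energy, and the circuits that show both exponents are sharp.

# Part I. A general theorem without a positive lower bound

## 2 Setting

Let $d\ge2$ and $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. We use the classical $C^s$ norm, which at integer $s$ bounds the derivatives through order $s$. Fix $B>\|1\|_{C^s}$, and let $\mathcal F_s$ consist of **all** probability densities with $\|f\|_{C^s}\le B$. We observe independent $X_1,\dots,X_n$ with density $f$.

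For continuous $a\ge0$ and a bounded vector field $V$, put
$$E(a,V)=\inf_{\phi\in H^1(\mathbb T^d)}\int a|V+\nabla\phi|^2 .$$
This is a nonnegative quadratic form in $V$. For $L\ge1$, let $E_L(a,V)$ be the infimum restricted to $|\phi|\le L$. Both are concave and nondecreasing in $a$. As infima of continuous functionals, both are continuous when $a$ is approached uniformly from above.

Fix smooth fields $V_1,\dots,V_r$ and a symmetric $r\times r$ matrix $\Gamma$. Define a symmetric matrix $\mathbf E(a)$ by $c^\top\mathbf E(a)c=E(a,\sum c_iV_i)$, and set
$$T(a)=\operatorname{tr}(\Gamma\mathbf E(a)),\qquad \Phi(f)=\sum_{i,j}\Gamma_{ij}\int fV_i\cdot V_j-T(f). \tag{1}$$
For $f>0$ and $A_f=-\operatorname{div}(f\nabla)$, completing the square gives
$$\Phi(f)=\sum_{i,j}\Gamma_{ij}\langle\operatorname{div}(fV_i),A_f^{-1}\operatorname{div}(fV_j)\rangle .$$
This is the energy of [14] without scalar sources. For general $f$, (1) is the limit of that energy at $f+\tau$ as $\tau\downarrow0$. Write
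$$\mathcal R_n(s)=\inf_{\widehat\Phi}\sup_{f\in\mathcal F_s}\big(\mathbb E_f|\widehat\Phi-\Phi(f)|^2\big)^{1/2},$$
$$\gamma=\frac{s}{3s+2d-2},\qquad\beta=\min\Big\{\frac{s-2}{s+d},\gamma\Big\},\qquad\alpha=\frac{s\beta}{s+2d-2}.$$
Constants $c,C>0$ may depend on $d,s,B$ and the energy.

**Circulation.** Let $\mathsf M\subset\mathbb R^r$ be the span of the vectors $(\oint V_i\cdot dl)_{i\le r}$ over all closed curves. Call the energy *circulating* if $m^\top\Gamma m\ne0$ for some $m\in\mathsf M$.

The complement $\mathsf M^\perp$ consists of those $c$ for which $\sum c_iV_i$ is a gradient. Hence $\mathbf E(f)$ is a sum of matrices $mm^\top$ with $m\in\mathsf M$. If the energy is not circulating, it follows that $T=0$. Then $\Phi$ is linear, and a sample mean has error $O(n^{-1/2})$.

The local symbol of [14] is $m^\top\Gamma m$ with $m_i=e\cdot G_i(x_0)$, where $G_i$ is the minimizing field $V_i+\nabla\phi_i$ at $f=1$. This vector is orthogonal to $\mathsf M^\perp$. So nondegenerate energies are circulating.

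**Theorem 1** (upper bound). *For every energy (1) on $\mathbb T^d$, $d\ge2$, and all large $n$,*
$$\mathcal R_n(s)\le Cn^{-\alpha}(\log n)^{2d+4}\quad(s>2),\qquad \mathcal R_n(2)\le C(\log n)^{-2/(d+2)}.$$

**Theorem 2** (lower bound and consistency threshold). *Let the energy (1) on $\mathbb T^d$, $d\ge2$, be circulating. There is $B_0$, depending on $d$, $s$ and the energy, such that for $B\ge B_0$ and all large $n$,*
$$\mathcal R_n(s)\ge cn^{-\alpha}(\log n)^{-C}\quad(s\ge2),\qquad \mathcal R_n(s)\ge c\quad(0<s<2).$$

A condition on $B$ is necessary, since a radius close to $\|1\|_{C^s}$ forces a positive lower bound on $f$.

## 3 Elliptic estimates

In this section $V$ is any field with $|V|\le C$, and we omit it from the notation. For continuous $a>0$, let $\phi$ attain $E_L(a)$ and put $q_a=V+\nabla\phi$.

**Lemma 3.** *For every Lipschitz $\zeta$,*
$$\int a\zeta^2|q_a|^2\le CL^2\int a(\zeta^2+|\nabla\zeta|^2). \tag{2}$$
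*If $a_t=a_0+tb$ is continuous and positive for $t_0\le t\le t_1$, then*
$$E_L(a_{t_1})-E_L(a_{t_0})=\int_{t_0}^{t_1}\int b\,|q_{a_t}|^2\,dx\,dt. \tag{3}$$

*Proof.* The function $(1-t\zeta^2)\phi$ is admissible for small $t>0$, so $\int aq_a\cdot\nabla(\zeta^2\phi)\le0$. Equivalently,
$$\int a\zeta^2|q_a|^2\le\int a\zeta q_a\cdot(\zeta V-2\phi\nabla\zeta).$$
Cauchy–Schwarz gives (2). The inner integral in (3) is a supergradient of the concave function $t\mapsto E_L(a_t)$, which gives (3). □

**Lemma 4.** *Let $a>0$ be continuous with $\int a\le C$, and let $0<\delta<1/2$. Suppose that weights $a_1,\dots,a_K\ge0$ satisfy $\sum a_i\le a$ and $\int(a-\sum a_i)|V|^2\le\delta$. Suppose also that*
$$\inf_c\int a_i|\psi-c|^2\le\Lambda^2\int a_i|\nabla\psi|^2\qquad(\psi\in H^1,\ i\le K).$$
*Then $E_L(a)\le E(a)+2\delta$ whenever $L\ge CK\Lambda\log(1/\delta)$.*

*Proof.* Let $\phi$ be an unconstrained minimizer. We construct finite unions of intervals $I_k\subset\mathbb R$, beginning with $I_0=\emptyset$. Put
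$$\theta_k(t)=\int_0^t1_{\mathbb R\setminus I_k},\qquad\psi_k=\theta_k(\phi),\qquad m_k=\int_{\{\phi\notin I_k\}}a|V|^2 .$$
Testing the Euler equation with $\psi_k$ and using Cauchy–Schwarz gives $\int a|\nabla\psi_k|^2\le m_k$. Hence there are constants $c_i$ with $\sum_i\int a_i|\psi_k-c_i|^2\le\Lambda^2m_k$. Set
$$I_{k+1}=I_k\cup\bigcup_i\{t:|\theta_k(t)-c_i|\le2\Lambda\|V\|_\infty\}.$$
Since $\theta_k$ preserves length outside $I_k$, this adds length at most $4K\Lambda\|V\|_\infty$. Chebyshev's inequality gives $m_{k+1}\le\delta+m_k/4$. Thus $m_k\le2\delta$ for some $k\le C\log(1/\delta)$.

The competitor $\phi-\psi_k$ is bounded by $|I_k|$. By the Euler equation its energy is $E(a)+\int a|\nabla\psi_k|^2\le E(a)+2\delta$. □

To supply the weights, we use the following part of the L-regular decomposition theorem with parameters [9, §1]; see also [12]. Given a semialgebraic family of bounded subsets of $\mathbb R^m$, there is $C$ with this property. Each member is the disjoint union of a null set and at most $C$ open bands, each of which has the form
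$$\{x'\in D,\ \xi_1(x')<x_m<\xi_2(x')\}$$
in suitable orthonormal coordinates. Here $D$ is open, $\xi_1,\xi_2$ are $C^1$ with gradients bounded by $C$, and the data $D,\xi_1,\xi_2$ range over finitely many semialgebraic families.

**Lemma 5.** *Fix a semialgebraic family of subsets of a ball in $\mathbb R^m$. For $0<\delta<1/2$, each member contains at most $C\log^{m-1}(1/\delta)$ disjoint open sets $S$ that cover it up to measure $\delta$ and satisfy*
$$\inf_c\int_S|\psi-c|^2\le C\int_S|\nabla\psi|^2$$
*for all bounded $\psi\in C^1(S)$ with bounded gradient. The constant depends only on the family and the ball.*

*Proof.* For $m=1$ take the component intervals. For $m>1$ it suffices to treat a band. Discard the part of width $\xi_2-\xi_1\le c\delta$. Divide the rest of its base into $O(\log(1/\delta))$ sets on which the width lies in $(2^{-j},2^{1-j}]$. These sets belong to a fixed semialgebraic family. Apply the induction hypothesis to each with tolerance $c\delta$. For small $c$, the total volume lost is at most $\delta$.

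Let $S$ be the band over a resulting piece $D'$, and let
$$\bar\psi(x')=\int_0^1\psi\big(x',(1-t)\xi_1(x')+t\xi_2(x')\big)\,dt .$$
The one-dimensional Poincaré inequality bounds $\int_S|\psi-\bar\psi|^2$ by $C\int_S|\nabla\psi|^2$. Because the $\xi_i$ have bounded gradients, $|\nabla\bar\psi|^2$ is at most $C$ times the fiber average of $|\nabla\psi|^2$. Therefore
$$\inf_c\int_S|\bar\psi-c|^2\le C2^{-j}\int_{D'}|\nabla\bar\psi|^2\le C\int_S|\nabla\psi|^2.\qquad\square$$

**Proposition 6** (truncation). *For $f\in\mathcal F_s$, small dyadic $\lambda$, and $L=C\lambda^{1-d}\log^{d+1}(1/\lambda)$,*
$$0\le E_L(f)-E(f)\le C\lambda^s .$$

*Proof.* Let $a=f+\tau$ with $0<\tau\le\lambda^s$. On each dyadic cube of side $\lambda$, Taylor's formula gives a polynomial $P$ of degree at most $s$ with $|a-P|\le C_0\lambda^s$. Consider the subsets of the cube on which
$$2^jC_0\lambda^s<P\le2^{j+1}C_0\lambda^s,\qquad j\ge1 .$$
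Only $O(\log(1/\lambda))$ of them are nonempty, and $a$ varies by a bounded factor on each. After rescaling to the unit cube they belong to one semialgebraic family. Apply Lemma 5 with tolerance $\lambda^{s+1}$.

In total we obtain $K\le C\lambda^{-d}\log^d(1/\lambda)$ disjoint pieces $S_i$. The weights $a1_{S_i}$ satisfy the Poincaré hypothesis of Lemma 4 with $\Lambda=C\lambda$, first for smooth $\psi$ and then by density. The integral of $a$ outside the pieces is at most $C\lambda^s$. Apply Lemma 4 and let $\tau\downarrow0$. □

## 4 Geometry near the zeros

Let $a\ge0$, $\|a\|_{C^s}\le C$ and $s\ge2$. For a cube $H$, write $kH$ for its closed concentric dilate. If $H$ has side $h\le1$ and $M=\max_{9H}a$, then
$$|\nabla^2a|\le C\frac{M+h^s}{h^2}\ \text{ on }9H,\qquad|\nabla a|^2\le C\frac{M+h^s}{h^2}\,a\ \text{ on }7H. \tag{4}$$
The first bound follows from Taylor approximation and equivalence of norms on polynomials. The second is Glaeser's inequality [6]: expand $a\ge0$ to second order along a downhill step of length $h\sqrt{a(x)/(M+h^s)}$. Taking $h=1$ shows that $\sqrt a$ is uniformly Lipschitz.

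For the rest of this section let $s>2$.

**Lemma 7.** *For $M,\varrho>0$, the subset $\{a\le M,\ |\nabla a|\ge M/\varrho\}$ of $\mathbb T^d$ has volume at most $C\varrho(M/\varrho^2)^{-1/(s-2)}$.*

*Proof.* By Fubini's theorem, after replacing $\varrho$ by $\sqrt d\,\varrho$, it suffices to treat a periodic function of one variable. Call the set $S$ and put $\mu=M/\varrho^2$.

Take a downhill step of length $2\varrho$ from a point of $S$. Since $a\ge0$, Taylor's formula gives $a''\ge\mu/2$ somewhere along the step. In particular $\mu\le C$ unless $S$ is empty. On the other hand, three $8\varrho$-separated points of $S$ have second divided difference at most $\mu/64$. So $a''\le\mu/32$ somewhere between them. In an $8\varrho$-separated subset of $S$, each successive group of four points thus yields a low value of $a''$ followed by a high one.

On an interval of length $c\mu^{1/(s-2)}$, the function $a''$ is within $\mu/8$ of a polynomial of degree at most $s$. That polynomial crosses the level $\mu/4$ at most $s$ times. The interval therefore contains boundedly many separated points of $S$, and it meets $S$ in length at most $C\varrho$. Cover the circle by such intervals. □

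Now suppose $a>0$. Call a dyadic cube $Q\subset[0,1)^d$ *flat* if $\min_{3Q}a>\frac12\max_{3Q}a$. The maximal flat cubes form a finite partition. For such a cube, of side $\ell$, let $\widehat Q$ be its parent and put $M_Q=\max_{3\widehat Q}a$. If $\ell=1$, take $\widehat Q=Q$.

For $\ell<1$ the parent is not flat. Since $\sqrt a$ is Lipschitz, in all cases $M_Q\le C_1\ell^2$. We say that $Q$ has *type* $(\ell,\lambda)$ if $\lambda$ is the least dyadic number in $[\ell,1]$ with
$$M_Q\le C_1\lambda^{s-2}\ell^2 .$$

**Lemma 8.** *For dyadic $h\in[\ell,\lambda]$, at most $Ch^{1-d}/\lambda$ dyadic cubes of side $h$ contain a cube of type $(\ell,\lambda)$. In particular, the cubes of this type have total volume at most $C\ell/\lambda$.*

*Proof.* The claim is trivial for $h\ge c_1\lambda$, so let $h<c_1\lambda$ with $c_1$ small. Then $\lambda>\ell$, and minimality gives $M_Q\ge c\lambda^{s-2}\ell^2$.

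Let $H\supset Q$ have side $h$, and put $M=\max_{9H}a$. We have $3\widehat Q\subset7H$, and $\sqrt a$ oscillates by at least $c\sqrt{M_Q}$ on $3\widehat Q$. By (4), $M+h^s\ge c\lambda^{s-2}h^2$. For small $c_1$ this gives $M\ge c\lambda^{s-2}h^2\ge h^s$.

Also $\min_{9H}a\le M/2$, so $|\nabla a|\ge cM/h$ at some point of $9H$. By the Hessian bound in (4), this holds, with smaller $c$, on a subset of $9H$ of volume $ch^d$. The cubes $9H$ have bounded overlap. By Lemma 7, the number of $H$ with $M\in(M'/2,M']$ is at most $Ch^{1-d}(M'/h^2)^{-1/(s-2)}$. Sum over dyadic $M'\ge c\lambda^{s-2}h^2$. □

## 5 Stability and the upper bound

Let $\mathcal A$ be the class of sets $\{x\in H:P_1(x)\ge0,\ P_2(x)\ge0\}$, where $H$ is a dyadic cube and $P_1,P_2$ are rational polynomials of degree at most $s$. It is countable and has finite Vapnik–Chervonenkis dimension. For probability measures, identified with their densities, define
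$$D(\mu,\nu)=\sup_{A\in\mathcal A}\big|\sqrt{\mu(A)}-\sqrt{\nu(A)}\big| .$$
This satisfies the triangle inequality, and $D(f,g)^2\le\|f-g\|_1$.

**Lemma 9.** *Let $s>2$ and $0<\varepsilon\le1/2$. Let $a>0$ and $R$ have $C^s$ norms at most $C$. Suppose $|R|\le a$ and $|\int_AR|^2\le\varepsilon\int_Aa$ for all $A\in\mathcal A$. Then*
$$\int|R||q_a|^2\le CL^2\varepsilon^\beta\log(1/\varepsilon).$$

*Proof.* On a flat cube of side $\ell$, (2) gives $\int_Q|q_a|^2\le CL^2\ell^{d-2}$. So it suffices to bound the sum over all types of
$$\Sigma(\ell,\lambda)=\ell^{-2}\sum_{Q\text{ of type }(\ell,\lambda)}|Q|\sup_Q|R| .$$

*A local bound.* Let $H$ be a dyadic cube of side $h$. Let $S$ be a union of disjoint subcubes $Q'$ on which $a\le t$. We claim that
$$\sum_{Q'}|Q'|\sup_{Q'}|R|\le C\big(h^s|S|+\sqrt{\varepsilon t|S|}\big). \tag{5}$$
If $t\le h^s$, this follows from $|R|\le a$. Otherwise, approximate $a$ and $R$ on $H$ within $C_0h^s$ by rational polynomials $P$ and $P'$ of degree at most $s$. Choose a rational $t'\asymp t$ with $P\le t'$ on $S$.

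For rational $u\ge2C_0h^s$, apply the hypothesis to $A=\{x\in H:P\le t',\ \pm P'\ge u\}$. It gives $u|A|/2\le\sqrt{C\varepsilon t|A|}$, hence $|A|\le C\varepsilon t/u^2$. Integrating this tail bound above $u_0=2C_0h^s+\sqrt{\varepsilon t/|S|}$ bounds $\int_S|P'|$ by the right side of (5). On any cube, the supremum of $|P'|$ is at most $C$ times its average. This proves (5).

*One type.* Take $t=C_1\lambda^{s-2}\ell^2$ and a dyadic $h\le\lambda$. Write $\sigma=\ell/\lambda$, $\kappa=h/\lambda$ and $\varepsilon_\lambda=\varepsilon\lambda^{-s-d}$. Then
$$\Sigma(\ell,\lambda)\le C\lambda^{s-2}\min\Big\{\sigma,\ \frac{\kappa^s}{\sigma}+\Big(\frac{\varepsilon_\lambda\kappa^{1-d}}{\min(\sigma,\kappa)}\Big)^{1/2}\Big\}. \tag{6}$$
The first bound uses $|R|\le t$ and the volume bound of Lemma 8. For the second with $h\ge\ell$, sum (5) over the cubes counted in Lemma 8 and use Cauchy–Schwarz. This gives
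$$\Sigma(\ell,\lambda)\le C\ell^{-2}\Big(h^s\frac\ell\lambda+\Big(\varepsilon t\,\frac\ell\lambda\,\frac{h^{1-d}}\lambda\Big)^{1/2}\Big).$$
With $h<\ell$, apply (5) to $S=H\subset Q$ to get $\sup_Q|R|\le C(h^s+\sqrt{\varepsilon th^{-d}})$, and use the volume bound.

*Summation.* If $\varepsilon_\lambda\ge1$, the first bound in (6) sums over dyadic $\sigma$ to $C\lambda^{s-2}$. Otherwise put $\sigma_*=\varepsilon_\lambda^\gamma$ and choose $\kappa\asymp\sigma_*^{2/s}$. Then $\varepsilon_\lambda\kappa^{1-d}\asymp\sigma_*^3$. Use the first bound for $\sigma\le\sigma_*$ and the second for $\sigma>\sigma_*$. The sum of the minima in (6) is at most
$$C\sigma_*+C\sigma_*\kappa^{(s-2)/4}\log(2/\kappa)\le C\sigma_* .$$
It remains to sum $\lambda^{s-2}\min(1,\varepsilon_\lambda^\gamma)$ over dyadic $\lambda$. The range $\lambda\le\varepsilon^{1/(s+d)}$ contributes at most $C\varepsilon^{(s-2)/(s+d)}$. On the remaining $O(\log(1/\varepsilon))$ scales the summand is monotone in $\lambda$, with endpoint values $\varepsilon^{(s-2)/(s+d)}$ and $\varepsilon^\gamma$. □

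**Proposition 10** (stability). *If $f,g\in\mathcal F_s$ and $D(f,g)^2\le\varepsilon$ with $\varepsilon$ small, then*
$$|T(f)-T(g)|\le\begin{cases}C\varepsilon^\alpha\log^{2d+3}(1/\varepsilon),&s>2,\\ C(\log(1/\varepsilon))^{-2/(d+2)},&s=2.\end{cases}$$

*Proof.* After diagonalizing $\Gamma$, it suffices to treat $E(\cdot,V)$ for one field.

Let $s>2$ and $a_t=(1-t)f+tg+\tau$ with $0<\tau\le1$. For $0<t\le1/2$, both $tf$ and $tg$ are at most $a_t$. So $R=t(g-f)$ satisfies $|R|\le a_t$ and $|\int_AR|^2\le4t\varepsilon\int_Aa_t$. Lemma 9 gives
$$\int|g-f||q_{a_t}|^2\le CL^2t^{\beta-1}\varepsilon^\beta\log\frac1{t\varepsilon}.$$
The range $t\ge1/2$ is symmetric. Integrate using (3), let $\tau\downarrow0$, and apply Proposition 6 to both densities:
$$|E(f)-E(g)|\le C\lambda^s+C\lambda^{2-2d}\log^{2d+2}(1/\lambda)\,\varepsilon^\beta\log(1/\varepsilon).$$
Choose $\lambda\asymp\varepsilon^{\beta/(s+2d-2)}$.

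Let $s=2$. Averaging over dyadic cubes of side $h$ gives $\|f-g\|_\infty\le C(h+h^{-d}\sqrt\varepsilon)$. Hence $\|f-g\|_\infty\le\tau:=C\varepsilon^{1/(2d+2)}$. Let $\zeta$ be zero where $f\le\tau^{1/2}$, one where $f\ge\tau^{1/4}$, and affine in $\log f$ in between. For $|\phi|\le L$ write
$$V+\nabla(\zeta\phi)=\zeta(V+\nabla\phi)+(1-\zeta)V+\phi\nabla\zeta .$$
Take norms in $L^2(f+\tau)$ and use $|\nabla f|^2\le Cf$. This gives
$$E_L(g)^{1/2}\le(1+\sqrt\tau)E_L(f)^{1/2}+C\tau^{1/8}+CL/\log(1/\tau).$$
By symmetry and boundedness, $|E_L(f)-E_L(g)|\le CL/\log(1/\varepsilon)$. Apply Proposition 6 with $\lambda\asymp(\log(1/\varepsilon))^{-1/(d+2)}$. □

**Estimator.** Let $P_n$ be the empirical measure and $P_f$ the true law. We use the relative deviation inequality of Vapnik and Chervonenkis [4, Theorem 5.1]. With probability at least $1-1/n$, every $A\in\mathcal A$ satisfies
$$|P_nA-P_fA|\le C\sqrt{\max(P_nA,P_fA)\log n/n}.$$
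On this event $D(P_n,f)^2\le C\log n/n$.

Enumerate a countable $L^1$-dense subset of $\mathcal F_s$. Let $\widehat f$ be its first element that minimizes $D(P_n,\cdot)$ to within $1/n$. This choice is measurable, and $D(\widehat f,f)\le2D(P_n,f)+1/n$. Estimate the linear term of (1) by a sample mean and $T(f)$ by $T(\widehat f)$. Since $T$ is bounded on the class, Proposition 10 with $\varepsilon=C\log n/n$ proves Theorem 1.

## 6 Coils, trees and gates

Each circuit is a single conducting loop. A coil generates a voltage, two interlaced trees carry it to a large interface, and small gates on the interface control the current. Constants in Sections 6 and 7 do not depend on $B$ or on the circuit parameters.

For a compact set $W$ and $0<w\le1$, let $\chi_{W,w}$ be a mollified indicator. It equals one within distance $w$ of $W$, vanishes beyond distance $2w$, and has $C^s$ norm at most $Cw^{-s}$. Fix also a smooth log-concave $\chi$ equal to one on $[-\frac12,\frac12]$ and supported in $[-\frac34,\frac34]$. In several variables, $\chi$ denotes its tensor product.

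The parameters are $0<\eta\le1/10$, an integer $J\ge0$, and an even integer $N\ge400\eta^{-2}$. Put
$$\rho=\tfrac12-\eta,\qquad\ell_j=\rho^j/16,\qquad\ell=\ell_J,\qquad w_j=\eta\ell_j/20,\qquad w=1/(20N).$$

**Trees.** A *cell* is a similar copy of $[-1,1]^2$. Its positive and negative terminals are the images of $(0,1)$ and $(0,-1)$. For each pair of signs $\sigma,\sigma'$, the reference cell has a child with center $(\sigma/2,\sigma'/2)$ and half-side $\rho$. The following polygonal *wires* end at the child's positive and negative terminals, respectively:
$$(0,1)\to(\sigma,1)\to(\sigma,\sigma'/2)\to(\sigma(1-\eta),\sigma'/2),$$
$$(0,-1)\to(0,\sigma'/2)\to(\sigma\eta,\sigma'/2).$$
Begin with the upright cell of half-side $\ell_0$ centered at $(0,3/4)$ in the $(x_{d-1},x_d)$-plane, and iterate $J$ times. The $4^J$ last cells are *leaves*. In a leaf, use coordinates $(v,y)\in[-\ell,\ell]^2$ with terminals $(0,\pm\ell)$. Its two wires run from $(0,\pm\ell)$ to $(0,\pm3\ell/8)$. Let $W_j$ be the union of the wires drawn in cells of level $j$.

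A wire of level $j$ is at distance at least $\eta\ell_{j+1}\ge8w_j$ from every wire of opposite sign and level at least $j$. There are four cases.

- Distinct cells of level $j$ are farther apart than this.
- Within one cell, level-$j$ wires of opposite signs are at least $\ell_j/2$ apart.
- A wire comes closer than $\eta\ell_j$ to a child only along its last segment. That segment meets the child perpendicularly, at a terminal at least $\ell_{j+1}/2$ from the child's opposite wires.
- Grandchildren lie at depth $\eta\ell_{j+1}$ inside the children, whose interiors the wire avoids.

For $j<J$ the same distance separates the wire from the square $[-3\ell/4,3\ell/4]^2$ of each leaf.

Write $x=(x'',x_{d-1},x_d)$ and $I=[-\frac1{16},\frac1{16}]^{d-2}$, omitting $x''$ when $d=2$. The tree weight is
$$\chi(8x'')\sum_{j\le J}t_j\chi_{W_j,w_j}(x_{d-1},x_d),\qquad t_j=\frac{\min(w_j^s,N^{-s-1})}{(j+1)^2}.$$
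It is at most $2N^{-s-1}$, and $t_0=N^{-s-1}$. Define
$$Z=\eta^{-2}\Big(\sum_{j\le J}(4^jt_j)^{-1/2}\Big)^2,\qquad Z_0=\eta^{-s-2}\Big(\sum_{j\le J}(j+1)(4\rho^s)^{-j/2}\Big)^2 .$$
Then
$$Z\le C\eta^{-2}N^{s+1}+CZ_0. \tag{7}$$
If $s\ge2$ and $\eta=1/(J+10)$, then
$$\ell\asymp2^{-J},\qquad Z_0\le C(J+1)^{s+6}\ell^{2-s}. \tag{8}$$

**Coil.** Let $p_\pm=(\frac34\pm\frac1{16})e_d$ be the root terminals, and put
$$\omega=(N^{d-1},\dots,N,1),\qquad z=(\omega+e_d)/2\in\mathbb Z^d .$$
The coil is the polygon $\mathcal C:p_+\to e_d\to e_d+\omega/2\to p_-+z$ in $\mathbb R^d$. Its weight is the periodization of $w^s\chi_{\mathcal C,w}$.

Distinct integer translates of $\mathcal C$ are at least $1/(2N)$ apart. For a translation $k$ with $k_d\ne0$, this holds because the heights on $\mathcal C$ span only $7/8$. Suppose $k_d=0$. Clamping the height to $[1,3/2]$ retracts $\mathcal C$ onto its slanted segment and increases no coordinate difference. A smaller distance would therefore give $|t\omega-k|_\infty<1/(2N)$ for some $t$. Then $|k_i-Nk_{i+1}|<1$ for all $i<d$, which forces $k=0$.

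Modulo one, the slanted segment has heights in $[0,1/2]$, away from the trees. Each vertical segment is at least $20w_0$ from wires of the opposite sign and from the central squares of the leaves.

Let $F_\circ$ be the sum of the tree and coil weights. Let $F_\bullet$ be obtained by adding in each leaf the segment that joins its two wires, weighted as a wire of level $J$.

**Gates.** For $s>2$, $\eta=1/(J+10)$ and $0<h\le\ell/8$, we fill the leaves differently. Put $x'=(x'',v)$. Add to $F_\circ$, in each leaf, the *block*
$$\ell^{s-2}y^2\bar\chi,\qquad\bar\chi=\chi(8x'')\chi(v/\ell)\chi(y/\ell).$$
Its interface is $I\times[-\ell/2,\ell/2]$, at $y=0$. On each interface take a grid of points $x_i'$ of spacing $2h$. Keep those *gates*
$$g_i=h^s\chi((x'-x_i')/h)^2\chi(y/h)$$
whose supports project into the interface. The total number of gates is $K\asymp\ell^{-1}h^{1-d}$. Their *cores* $\{|x'-x_i'|_\infty\le h/2\}$ occupy a fixed proportion of the total interface area, which is of order $1/\ell$.

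For $\theta\in[0,1]^K$, let $F_\theta$ be the sum of $F_\circ$, the blocks and $\sum\theta_ig_i$. By scaling and disjointness of supports, $F_\circ$, $F_\bullet$ and $F_\theta$ have $C^s$ norm at most $C$. Put
$$\mathcal G(F)=E(F,e_d),\qquad G=\ell^{s-2}(h/\ell)^{s/2}.$$

**Lemma 11.** *We have $\mathcal G(F_\circ)=0$ and $\mathcal G(F_\bullet)^{-1}\le C(N^{s+2d-2}+Z)$. For the gated circuits,*
$$\mathcal G(F_\theta)\le CG\,K^{-1}\sum_i\sqrt{\theta_i}. \tag{9}$$
*If a proportion at least $p>0$ of the gates have $\theta_i\ge\vartheta>0$, then*
$$\mathcal G(F_\theta)^{-1}\le C\Big(N^{s+2d-2}+\frac Zp+\frac1{p\sqrt\vartheta\,G}\Big). \tag{10}$$

*Proof.* Competitors have the form $u=x_d+\phi$, so $u(x+k)=u(x)+k_d$ for $k\in\mathbb Z^d$. It suffices to define $u$ near the support, since $\phi$ can be cut off outside it.

*Upper bounds.* Set $u=0$ near $\mathcal C$ and the positive wires, and $u=-1$ near the negative wires. Extend by the translation rule. This is consistent by the separation properties and because $z_d=1$. Thus $\mathcal G(F_\circ)=0$.

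In a block, interpolate linearly from $-1$ to $0$ across the layer $|y|\le b(x')$, where
$$b=b_0+(h^s\ell^{2-s})^{1/2}\sum_i\sqrt{\theta_i}\,\chi((x'-x_i')/h)$$
and $b_0>0$ is small. We have $b\le\ell/4$ and $|\nabla b|\le C$. In the layer, $F_\theta\le2\ell^{s-2}b^2$ and $|\nabla u|\le C/b$. The energy is at most $C\ell^{s-2}\int b\,dx'$, summed over the leaves. Letting $b_0\downarrow0$ gives (9).

*Along the coil.* Let $u$ be a smooth competitor with energy $\mathcal E$. Consider a polygon in $\mathbb R^m$ with at most three segments and length $\Lambda$. Integrate the ball averages of $\nabla u$ along it and use Cauchy–Schwarz. The averages of $u$ over the $\delta$-balls at its two ends then have squared difference at most
$$C\Lambda\delta^{1-m}\int_{\delta\text{-neighborhood}}|\nabla u|^2. \tag{11}$$
For the coil, with $\delta=w$, this is at most $CN^{s+2d-2}\mathcal E$.

Let $\Pi_\pm$ be the product of $I$ with the planar disc of radius $w_0$ at $p_\pm$. Let $c_\pm$ be the mean of $u$ on $\Pi_\pm$, where the weight is at least $t_0$. Apply Poincaré's inequality on concentric balls with radii doubling from $w$ to $w_0$, and then on $\Pi_\pm$. The squared difference between $c_\pm$ and the mean on $B(p_\pm,w)$ is at most
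$$C(N^{d-2}\log^2N+\eta^{-d})\,t_0^{-1}\mathcal E\le CN^{s+2d-2}\mathcal E .$$
Since $u(x+z)=u(x)+1$, we conclude that
$$1\le2|c_+-c_-|^2+CN^{s+2d-2}\mathcal E. \tag{12}$$

*Along the trees.* Fix a sign. For $x''\in I$ and a given leaf, follow the planar disc averages of $u(x'',\cdot)$ from the root to the inner end of the leaf's wire, using radius $w_j$ at level $j$. We take mean squares over $x''$ and over the leaves.

The initial average differs from $c_\pm$ by at most $C\eta^{-2}t_0^{-1}\mathcal E$ in mean square, by Poincaré's inequality on $\Pi_\pm$. A wire of level $j$ serves a proportion at most $4^{-j}$ of the leaves, and the neighborhoods of these wires have bounded overlap. By (11), and Poincaré's inequality for the change of radius, the increment at level $j$ has mean square at most $C\eta^{-1}(4^jt_j)^{-1}\mathcal E$. By Minkowski's inequality, the final average differs from $c_\pm$ by at most $CZ\mathcal E$ in mean square.

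For $F_\bullet$, one more step crosses the leaf. This gives $|c_+-c_-|^2\le CZ\mathcal E$, and (12) proves the claim.

*Across the gates.* On the rectangles $|v|\le\ell/2$, $\ell/4\le\pm y\le\ell/2$, with $x''\in I$, we have $F_\theta\ge c\ell^s$. These rectangles contain the final discs. Poincaré's inequality on them adds $C\eta^{-2}4^{-J}\ell^{-s}\mathcal E\le CZ\mathcal E$ to the previous bound. So $u-c_\pm$ has mean square at most $CZ\mathcal E$ over the rectangles and $x''\in I$.

For $x'$ in the core of a gate with $\theta_i\ge\vartheta$,
$$\int_{-\ell/2}^{\ell/2}\frac{dy}{F_\theta(x',y)}\le C(\vartheta h^s\ell^{s-2})^{-1/2}=\frac C{\sqrt\vartheta\,\ell G}.$$
By Cauchy–Schwarz, $|u(x',y)-u(x',-y)|^2$ is at most this quantity times the energy on that line. Compare $c_+$ with $c_-$ through $u(x',y)$ and $u(x',-y)$. Average over $\ell/4\le y\le\ell/2$ and over these cores, which have area at least $cp/\ell$. The result is
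$$|c_+-c_-|^2\le C\Big(\frac Zp+\frac1{p\sqrt\vartheta\,G}\Big)\mathcal E .$$
With (12) this proves (10). □

## 7 Lower bounds and the consistency threshold

The linear term of (1) is estimable at the root-$n$ rate, so it suffices to prove Theorem 2 for $T$. We first align the coil with the circulation.

**Lemma 12.** *For a circulating energy there is a diffeomorphism $\Psi$ of $\mathbb T^d$ such that $\mu^\top\Gamma\mu\ne0$, where*
$$\mu_i=\mu_i(\Psi)=2\int_{\{0<x_d<1/2\}}V_i(\Psi(x))\cdot\partial_1\Psi(x)\,dx .$$

*Proof.* Regard $V=(V_i)$ as an $\mathbb R^r$-valued one-form. Let $\overline V$ be its mean, an $r\times d$ matrix, and let $\mathsf M_0$ be the span of the values of $dV$. Modulo $\mathsf M_0$ the form is closed, so a loop of homology class $v$ has circulation in $\overline Vv+\mathsf M_0$.

If the quadratic form of $\Gamma$ vanished on these affine spaces for all $v=e_i$ and $v=e_i+e_j$, $i\ne j$, then by polarization it would vanish on $\mathsf M$. Choose such a $v$ for which it does not vanish identically, and $A\in GL_d(\mathbb Z)$ with $Ae_1=v$. For $\Psi$ isotopic to $A$, the vector $\mu(\Psi)$ is an average of circulations and lies in $\overline Vv+\mathsf M_0$. It suffices to show that these vectors include a nonempty relatively open subset of that space.

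Choose a basis $dV_{x_\nu}(u_\nu,v_\nu)$ of $\mathsf M_0$. By continuity the points $x_\nu$ can be taken distinct. Since $d\ge2$, we can choose $\Psi$ isotopic to $A$ and interior points $y_\nu$ of the slab with $\Psi(y_\nu)=x_\nu$ and $\partial_1\Psi(y_\nu)=v_\nu$: first move the points, then rotate and dilate in small disjoint balls.

Let $Y_\nu$ be $u_\nu$ times a nonnegative bump concentrated at $x_\nu$. By Cartan's formula, composing $\Psi$ with the flow of $Y_\nu$ changes $\mu$ at the rate
$$2\int_{\{0<x_d<1/2\}}dV(Y_\nu\circ\Psi,\partial_1\Psi)\,dx .$$
For concentrated bumps these vectors form a basis of $\mathsf M_0$. The inverse function theorem completes the proof. □

We push all densities below forward by $\Psi$. This preserves the statistical experiment and changes $C^s$ norms by a bounded factor. In the original coordinates it replaces $V_i$ by its pullback, and the norm in $E$ by a uniformly equivalent field of Euclidean norms. Lemmas 3, 4 and 11 remain valid with different constants. We may therefore write the argument with $\Psi$ equal to the identity.

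**Voltage.** Let $m_i=\int_0^{1/2}V_i(t\omega)\cdot\omega\,dt$. Expand $V_i$ in a Fourier series. A frequency $k$ with $(k_1,\dots,k_{d-1})\ne0$ has $|k\cdot\omega|\to\infty$ as $N\to\infty$, so $N^{1-d}m\to\mu/2$. For large $N$, therefore,
$$|m^\top\Gamma m|\asymp|m|^2\asymp N^{2d-2}.$$

Near the slanted segment write $x=x(t)+\nu$, with $t$ arclength and $\nu$ normal to the segment. The function
$$U_i=\int_0^tV_i\cdot dl+V_i(x(t))\cdot\nu$$
satisfies $\nabla U_i=V_i+O(w)$ within distance $3w$ of the segment. Modify it on the two end portions of unit length so that it equals $0$ and $m_i$ near the respective vertical segments, keeping its gradient bounded. Set it to zero near the trees and leaves, and extend by $U_i(x+k)=U_i(x)+m_ik_d$.

Put $V_i'=V_i-\nabla U_i$ near the support and zero elsewhere. On the support, $V_i$ equals $m_ie_d+V_i'$ modulo a periodic gradient. We have $|V_i'|\le C$ everywhere. On the coil, $|V_i'|\le Cw$ outside a set of volume $Cw^{d-1}$. Hence
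$$\int F_\circ|V_i'|^2\le\int F_\bullet|V_i'|^2\le CN^{-s-1}. \tag{13}$$

Let $(F,F')$ be $(F_\circ,F_\bullet)$ or $(F_0,F_\theta)$, where $F_0$ has $\theta=0$. Since $F\le F'$, the quadratic form $\Delta(V)=E(F',V)-E(F,V)$ is nonnegative. Lemma 11 gives $\Delta(e_d)=\mathcal G(F')$. In each case below we check that
$$\Delta(V_i')\le CN^{-s-1},\qquad\|F'-F\|_\infty\le CN^{-s-1}. \tag{14}$$

To normalize the circuits, fix a smooth density $\varphi$ supported within $1/16$ of $(\frac12,\dots,\frac12,\frac34)$. Its support is disjoint from every circuit. Put
$$f_F=c_0F+\Big(1-c_0\int F\Big)\varphi,$$
where $c_0$ is fixed so that $c_0\int F\le1/2$. These densities lie in $\mathcal F_s$ for $B\ge B_0$. The functional $T$ is homogeneous and additive over disjoint supports. So (14) and Cauchy–Schwarz for $\Delta$ give
$$cN^{2d-2}\mathcal G(F')-CN^{-s-1}\le|T(f_{F'})-T(f_F)|\le CN^{2d-2}\mathcal G(F')+CN^{-s-1}. \tag{15}$$

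**Smoothness at most two.** Use $(F_\circ,F_\bullet)$. Here (14) follows from (13) and $t_J\le N^{-s-1}$. The two sample laws are within $Cnt_J$ in total variation.

For $s<2$, fix $\eta$ with $4\rho^s>1$. Then $Z\le CN^{s+1}$ uniformly in $J$. For a fixed large $N$, Lemma 11 and (15) give a gap of at least $cN^{-s}$ for every $J$. Letting $J\to\infty$ makes the laws indistinguishable, so $\mathcal R_n(s)\ge c$.

For $s=2$, take $J=\lceil\log_2n\rceil$, $\eta=1/(J+10)$ and $N\asymp J^3$. By (7) and (8), $Z\le CN^4\le CN^{2d}$. The gap is at least $cN^{-2}$, while $nt_J\to0$. Thus $\mathcal R_n(2)\ge c(\log n)^{-6}$.

**Smoothness above two.** Put $k=\lceil\log n\rceil$ and $\eta=1/(J+10)$. We use two sets of scales:

- (A) $J=0$ and $h=c\,n^{-2/(3s+2d-2)}$, so that $G\asymp n^{-\gamma}$.
- (B) $2^J\asymp n^{1/(s+d)}$ and $h=\ell k^{-8}$, so that $G\asymp n^{-(s-2)/(s+d)}k^{-4s}$.

In either case choose $N$ with $N^{s+2d-2}\asymp k^4/G$. Both $N$ and $K$ lie between positive powers of $n$. By (7) and (8), $kZ\le Ck^4/G$.

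The second part of (14) holds because $h^s\le CN^{-s-1}$. In case (B), the blocks and gates are bounded by $C\ell^s\le CN^{-s-1}$, so (13) gives the first part.

In case (A) the single block has mass of order one, and we argue differently. Each half of the block is a fixed log-concave weight, so it satisfies a Poincaré inequality [3]. Apply Lemma 4 to $F_0+\tau$ with these two weights, use (13), and let $\tau\downarrow0$. For $L=C\log N$ we obtain
$$E_L(F_0,V_i')\le E(F_0,V_i')+CN^{-s-1}.$$
Next, $F_\theta\le F_0+h^s\bar\chi$. Apply (2) with
$$a_t=F_0+th^s\bar\chi+\tau,\qquad\zeta^2=\frac{h^s}{\ell^{s-2}y^2+th^s},$$
where $|y|$ is the distance to $\{x_d=3/4\}$. Then $a_t\zeta^2\ge h^s\bar\chi$. The coil and wires stay a fixed distance from that hyperplane, so
$$\int a_t(\zeta^2+|\nabla\zeta|^2)\le Ch^s\int_{\mathbb R}\frac{dy}{y^2+th^s}+o(1)\le Ch^{s/2}t^{-1/2}+o(1)$$
as $\tau\downarrow0$, uniformly for $t\in[\delta,1]$. Integrate using (3), and let first $\tau$ and then $\delta$ tend to zero. This yields
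$$E(F_\theta,V_i')\le E_L(F_0,V_i')+CL^2h^{s/2}.$$
Since $h^{s/2}\asymp k^4N^{-s-2d+2}$, (14) follows.

**Priors.** Put $\vartheta=k^{-6}$. Let $\nu_1$ and $\nu_0$ be the laws of $\vartheta+(1-\vartheta)\sin^2(\pi U/k)$, with $U$ uniform on $\{0,\dots,k-1\}$ and on $\{\frac12,\dots,k-\frac12\}$, respectively. Both grids integrate trigonometric polynomials in $2\pi U/k$ of degree below $k$ exactly. So the moments of $\nu_0$ and $\nu_1$ agree through order $k-1$.

Let $\pi_j$ equal $(\vartheta/x)\nu_j(dx)$ on $[\vartheta,1]$, with its remaining mass at zero. The moments of $\pi_0$ and $\pi_1$ agree through order $k$, and
$$\pi_1(\{\vartheta\})=\frac1k,\qquad\int\sqrt x\,d\pi_0\le\frac{\vartheta}{\sin(\pi/2k)}\le k^{-5}.$$

Draw the $\theta_i$ independently from one of these priors, and write $f_\theta=f_{F_\theta}$. Under $\pi_0$, Markov's inequality, (9) and (15) give
$$|T(f_\theta)-T(f_0)|\le CN^{-s}/k$$
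with probability at least $0.9$. Under $\pi_1$, Chebyshev's inequality shows that, with probability at least $1-4k/K$, a proportion at least $1/(2k)$ of the gates have $\theta_i\ge\vartheta$. On that event (10) and (15) give
$$|T(f_\theta)-T(f_0)|\ge cN^{-s}.$$

**Mixture.** Change the prior one gate at a time, with the other coordinates fixed. Let $f_*$ be the density with $\theta_i=1$. Then $f_\theta=f_*-(1-\theta_i)\widetilde g_i$, where $\widetilde g_i=c_0(g_i-\varphi\int g_i)$. Moreover
$$\upsilon:=\int\frac{\widetilde g_i^2}{f_*}\le Ch^{d-1}\int_{\mathbb R}\frac{h^{2s}\,dy}{\ell^{s-2}y^2+h^s}+Ch^{2s+2d}\le C\ell^{s+d}(h/\ell)^{3s/2+d-1}.$$
In both cases $n\upsilon\le1$ for large $n$, provided the constant in (A) is small.

Under the sample law of $f_*$, the likelihood ratios for $\theta_i=x$ and $\theta_i=x'$ have inner product $(1+(1-x)(1-x')\upsilon)^n$. The squared $L^2$ distance between the two mixed likelihood ratios is therefore
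$$\sum_{j}\binom nj\upsilon^j\Big(\int(1-x)^j\,d(\pi_1-\pi_0)\Big)^2\le\sum_{j>k}\frac1{j!}\le\frac1{k!}.$$
So the two full mixtures are within $K/\sqrt{k!}=o(1)$ in total variation.

An estimator of $T$ with risk below a small multiple of $N^{-s}$ would distinguish them by its distance from $T(f_0)$. The minimax risk is therefore at least
$$cN^{-s}\asymp(G/k^4)^{s/(s+2d-2)}.$$
Taking the larger of the bounds from (A) and (B) proves Theorem 2.

# Part II. Instances

## 8 Effective conductivity

For a continuous conductivity $f\ge0$, the effective tensor is defined by $e^\top K_fe=E(f,e)$.

**Theorem 13.** *Let $d\ge2$, let $\Gamma$ be a nonzero symmetric $d\times d$ matrix, and let $B$ be sufficiently large. For $s>2$, the minimax root mean squared error for $\operatorname{tr}(\Gamma K_f)$ over $\mathcal F_s$ is $n^{-\alpha}$ up to powers of $\log n$. At $s=2$ it lies between two negative powers of $\log n$, and for $s<2$ it is bounded away from zero. For $s>2$, the same rate holds over the subclass $f\ge n^{-2}$.*

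*Proof.* Take $V_i=e_i$. Then $\mathbf E(f)=K_f$ and $\mathsf M=\mathbb R^d$, so the energy is circulating and Theorems 1 and 2 apply.

For the last assertion, replace each $f_\theta$ by $(1-n^{-2})f_\theta+n^{-2}$. The sample law changes by at most $1/n$ in total variation. By Proposition 10 the target changes by $O(n^{-2\alpha}\log^{2d+3}n)$, which is negligible against the gap. □

The two branches of $\alpha$ meet at the root $s_*\in(3,4)$ of $(4-s)(2s+d)=4$. Below $s_*$ the lower bound comes from a finely folded interface, and above it from a single flat barrier.

## 9 Scalar sources and the inverse diffusion metric

The inverse diffusion metric of [14], for a nonconstant smooth score $u$, has the variational form
$$\sup_\phi\Big\{2\int f\Big(u-\int fu\Big)\phi-\int f|\nabla\phi|^2\Big\}.$$
Let $f$ consist of two smooth bumps with disjoint supports, on which $u$ has different conditional means. Such a density belongs to $\mathcal F_s$ for large $B$. Taking $\phi$ constant on each bump makes the supremum infinite. This target therefore has no finite minimax risk on the class, which is why Part I is restricted to sources of the form $\operatorname{div}(fV_i)$.

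## References

[1] P. J. Bickel and Y. Ritov, *Estimating integrated squared density derivatives: sharp best order of convergence estimates*, Sankhyā Ser. A 50 (1988), 381–393.

[2] L. Birgé and P. Massart, *Estimation of integral functionals of a density*, Ann. Statist. 23 (1995), 11–29.

[3] S. G. Bobkov, *Isoperimetric and analytic inequalities for log-concave probability measures*, Ann. Probab. 27 (1999), 1903–1921.

[4] S. Boucheron, O. Bousquet and G. Lugosi, *Theory of classification: a survey of some recent advances*, ESAIM Probab. Stat. 9 (2005), 323–375.

[5] Y. Chaubet and V. Divol, *Minimax spectral estimation of weighted Laplace operators*, arXiv:2511.22694 (2025).

[6] G. Glaeser, *Racine carrée d'une fonction différentiable*, Ann. Inst. Fourier 13 (1963), 203–210.

[7] M. Gromov and V. D. Milman, *A topological application of the isoperimetric inequality*, Amer. J. Math. 105 (1983), 843–854.

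[8] Y. Han, J. Jiao, T. Weissman and Y. Wu, *Optimal rates of entropy estimation over Lipschitz balls*, Ann. Statist. 48 (2020), 3228–3250.

[9] K. Kurdyka and A. Parusiński, *Quasi-convex decomposition in o-minimal structures. Application to the gradient conjecture*, Adv. Stud. Pure Math. 43 (2006), 137–177.

[10] O. Lepski, A. Nemirovski and V. Spokoiny, *On estimation of the $L_r$ norm of a regression function*, Probab. Theory Related Fields 113 (1999), 221–253.

[11] T. Patschkowski and A. Rohde, *Adaptation to lowest density regions with application to support recovery*, Ann. Statist. 44 (2016), 255–287.

[12] W. Pawłucki, *Lipschitz cell decomposition in o-minimal structures. I*, Illinois J. Math. 52 (2008), 1045–1063.

[13] K. Ray and J. Schmidt-Hieber, *A regularity class for the roots of nonnegative functions*, Ann. Mat. Pura Appl. 196 (2017), 2091–2103.

[14] S. Schubr, *Estimating density-dependent elliptic energies and testing effective conductivity from spatial samples*, edition 2, November 25, 2026.

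[15] G. Stampacchia, *Le problème de Dirichlet pour les équations elliptiques du second ordre à coefficients discontinus*, Ann. Inst. Fourier 15 (1965), 189–257.

[16] A. Valette and G. Valette, *Uniform Poincaré inequality in o-minimal structures*, arXiv:2111.05019 (2021).

[17] Y. Wu and P. Yang, *Minimax rates of entropy estimation on large alphabets via best polynomial approximation*, IEEE Trans. Inform. Theory 62 (2016), 3702–3720.

[18] Y. G. Yatracos, *Rates of convergence of minimum distance estimators and Kolmogorov's entropy*, Ann. Statist. 13 (1985), 768–774.
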